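# Least-biased AIC for the Lasso in generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ninomiya and Kawano (2016) evaluated the bias of the Lasso log-likelihood in generalized linear models to first order, with the number of parameters $p$ and the regularization parameter held fixed. We determine how far this bias can be removed. For every natural exponential family and every design with leverages of order $p/n$, we construct a criterion whose remaining bias is at most $Cp\exp(-cn/p)$. The bound holds for all values of the regularization parameter, provided that $p^2\le cn$. For fixed $p$, the new penalty differs from that of Ninomiya and Kawano by a term tending to zero in mean square. In logistic regression, no criterion can improve the order $n/p$ of the exponent. In infinitely divisible families, by contrast, the bias can be removed exactly, even when $p>n$. For count responses, exact removal is possible if and only if the generating function of the family has no zeros.

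**MSC subject classifications:** Primary 62J07, 62J12; secondary 62F10, 62F12.

**Keywords and phrases:** Finite correction, Hoeffding decomposition, infinite divisibility, information criterion, Kullback-Leibler divergence, tuning parameter.

## 1. Introduction

The Lasso (Tibshirani 1996) produces a sparse fit for each value of a regularization parameter $\lambda$. To compare these fits in the manner of Akaike (1973), one estimates the amount by which the log-likelihood of a fit overstates its log-likelihood on new responses. In Gaussian regression with known variance, the number of nonzero coefficients estimates this amount without bias (Efron et al. 2004; Zou, Hastie and Tibshirani 2007).

For generalized linear models, Ninomiya and Kawano (2016, Theorem 2) showed that the limiting distribution of the overstatement has mean $\mathrm{tr}\{J^{(22)}(\beta^*)J^{(22)}(\beta^{**})^{-1}\}$. Here $\beta^*$ is the true parameter, $\beta^{**}$ is the limit of the Lasso estimator, and $J^{(22)}$ is the information matrix restricted to the support of $\beta^{**}$. Their result is for fixed $p$ and $\lambda$, and it gives no rate. Umezu et al. (2019) treated penalties of order $\sqrt n$ and proved convergence of the expectation itself, again to first order.

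Sharper results are known in special situations. For the unpenalized estimator, Imori, Yanagihara and Wakaki (2014) remove the bias term of order $1/n$. Deledalle (2017) obtains an exact correction for Poisson responses from the identity of Hudson (1978). For other families he obtains a bias of order $1/n$, when the data are averages of $n$ replicates and the estimator is three times differentiable. Chen and Lei (2025) give an approximate Stein identity for a binomial count, whose remainder vanishes for polynomials of degree below the number of trials. Apart from the Poisson case, these arguments rely on smoothness or replication, whereas the Lasso is not smooth and a regression design need not contain replicates. Approximate cross-validation (Rahnama Rad and Maleki 2020; Bellec 2025, 2026) covers nonsmooth penalties and $p$ comparable to $n$, but its theory concerns consistency for the error per observation at new random regressors.

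This paper asks for the smallest bias that a criterion can have. For fixed $p$ we reduce the bias from $\mathrm o(1)$ to $\mathrm O(e^{-cn})$, and for $p$ up to order $\sqrt n$ we obtain $\mathrm O(pe^{-cn/p})$. We show that the exponent has the best possible order, and we identify families in which the bias can be made zero. The main device is a recursion that removes the unknown parameter by repeatedly adding terms of mean zero. Iterating a bias correction is an old idea (Hall and Martin 1988). What has to be shown here is that the iteration contracts for about $n/p$ steps without any smoothness of the estimator.

Section 2 describes the model, and Section 3 introduces the recursion. Section 4 derives the criterion and relates it to that of Ninomiya and Kawano. The lower bound is given in Section 5 and the exact corrections in Section 6. Sections 7 and 8 contain extensions and a discussion, and the longer proofs are in the appendix.

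## 2. Setting and assumptions

Let $P_\theta(\mathrm dy)=\exp\{y^{\mathrm T}\theta-a(\theta)\}\nu(\mathrm dy)$ be a natural exponential family on $\mathbb R^r$, with $a''$ positive definite on the interior $\Theta^{\rm int}$ of its natural parameter space. The responses $y_i\sim P_{X_i\beta^*}$ $(1\le i\le n)$ are independent, and the $X_i$ are known $r\times p$ matrices. We write $\mu_i=a'(X_i\beta^*)$, $\varepsilon_i=y_i-\mu_i$ and $l(\beta;y)=\sum_i\{y_i^{\mathrm T}X_i\beta-a(X_i\beta)\}$. The first assumption is:

**(C1)** $\beta^*$ lies in a compact convex set $\mathcal B$, and $X_i\beta\in\mathcal K$ for all $i$ and all $\beta\in\mathcal B$, where $\mathcal K\subset\Theta^{\rm int}$ is compact and convex.

Compactness is imposed because we deal with actual expectations. Positive constants $c$ and $C$ may change from line to line. Unless otherwise indicated, they depend only on $\nu$ and $\mathcal K$. The Euclidean norm of a vector or tensor is $|\cdot|$.

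For $\lambda\ge0$ and any $y\in\mathbb R^{nr}$, the Lasso estimator is
$$\hat\beta_\lambda(y)=\operatorname*{argmin}_{\beta\in\mathcal B}\{-l(\beta;y)+n\lambda\|\beta\|_1\}.$$
With $\tilde y$ an independent copy of $y$, the quantity to be estimated is the covariance penalty (Efron 2004),
$$\Omega_\lambda=\mathrm E\{l(\hat\beta_\lambda;y)-l(\hat\beta_\lambda;\tilde y)\}=\sum_{i=1}^n\mathrm E(\varepsilon_i^{\mathrm T}X_i\hat\beta_\lambda).\tag{1}$$
A criterion $-2l(\hat\beta_\lambda;y)+2G$ estimates twice the expected Kullback-Leibler divergence, up to a constant free of $\lambda$, with bias $2(\mathrm EG-\Omega_\lambda)$.

Let $\Delta=\hat\beta_\lambda(y)-\hat\beta_\lambda(y')$. Adding the optimality inequalities for the two problems gives
$$c\sum_i|X_i\Delta|^2\le\sum_i(y_i-y_i')^{\mathrm T}X_i\Delta.\tag{2}$$
Hence the fitted values are unique and Lipschitz in $y$.

Put $V=\sum_iX_i^{\mathrm T}X_i$. When $V$ is invertible, the leverages are $h_i=\|X_iV^{-1}X_i^{\mathrm T}\|_{\rm op}$. They satisfy $\sum_ih_i\le p$, and we write $h=\max_ih_i$. Sections 3 and 4 use two more conditions, in which $c_0\le1/4$ and $c_1$ are small constants depending only on $\nu$ and $\mathcal K$.

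**(C2)** $V$ is positive definite and $ph\le c_1$.

**(C3)** The indices are split, without reference to $y$, into sets $\mathcal I_1$ and $\mathcal I_2$ such that
$$\frac\kappa2V\preceq\sum_{k\in\mathcal I_2}X_k^{\mathrm T}X_k\preceq2\kappa V,\qquad \frac h{c_0}\le\kappa\le c_0.$$

Such a split is easy to find. If each index is put in $\mathcal I_2$ independently with probability $\kappa$, the matrix Chernoff inequality (Tropp 2012, Theorem 1.1) shows that the two matrix bounds hold with probability at least $1-2pe^{-\kappa/(8h)}$. In particular, when $c_1$ is small, (C2) guarantees that (C3) can be met with $\kappa=c_0$.

Finally, $a$ is holomorphic in a complex neighborhood of $\mathcal K$. By Cauchy's estimates, there is a constant $L\ge1$ such that, for $\theta\in\mathcal K$ and $|\delta|\le1/L$, we have $\theta+\delta\in\Theta^{\rm int}$ and
$$a'(\theta+\delta)=a'(\theta)+\sum_{j\ge1}A_j(\theta)\delta^{\otimes j},\qquad|A_j(\theta)|\le L^j.\tag{3}$$

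## 3. Elimination of the unknown parameter

Let $\tilde\beta$ be the maximum likelihood estimator over $\mathcal B$ computed from $\mathcal I_1$. Put $\tilde\mu_k=a'(X_k\tilde\beta)$ and $b^*=\beta^*-\tilde\beta$. We write $\mathrm E_2$ for the expectation given $(y_i)_{i\in\mathcal I_1}$, and $\|f\|=(\mathrm E_2|f|^2)^{1/2}$. For $k\in\mathcal I_2$, let $\tau_k$ be the operator that integrates out $y_k$ under the fitted distribution $P_{X_k\tilde\beta}$.

Suppose that a statistic $\Phi(b)$ depends on a parameter $b$, and that we want to estimate $\mathrm E_2\Phi(b^*)$. Given $(y_i)_{i\in\mathcal I_1}$, every $\Phi$ below is a finite sum of products of an analytic function on $\{b:\max_k|X_kb|<1/L\}$ and a statistic of polynomial growth. Define
$$\Psi(b)=\int_0^1\Phi'(tb)\,\mathrm dt,\qquad M=\sum_{k\in\mathcal I_2}X_k^{\mathrm T}a''(X_k\tilde\beta)X_k,$$
so that $\Phi(b)-\Phi(0)=b^{\mathrm T}\Psi(b)$. Then set
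$$\mathcal A\Phi(b)=\Phi(b)-\Phi(0)+\sum_{k\in\mathcal I_2}\{y_k-a'(X_k\tilde\beta+X_kb)\}^{\mathrm T}X_kM^{-1}\tau_k\Psi(b).\tag{4}$$
At $b=b^*$ the factor in braces is $\varepsilon_k$, and $\tau_k\Psi$ does not depend on $y_k$. The sum in (4) therefore has mean zero at $b^*$. By iteration, for every $D$,
$$\mathrm E_2\Phi(b^*)=\mathrm E_2\sum_{t=0}^D\mathcal A^t\Phi(0)+\mathrm E_2\mathcal A^{D+1}\Phi(b^*).\tag{5}$$
The sum on the right-hand side is observable, so it remains to control the last term.

The construction is invariant under linear changes of the parameter. In deriving bounds we may therefore assume that $V=I$, which gives $\|X_k\|_{\rm op}^2=h_k$. The appendix shows that then
$$\mathrm P(|b^*|>x)\le5^pe^{-cx^2}\qquad(0\le x\le h^{-1/2}).\tag{6}$$

We say that a statistic has *order at most $s$* if it is a sum of square integrable terms, each depending on at most $s$ of the responses in $\mathcal I_2$. Expand $\Phi(b)=\sum_d\langle\Phi_d,b^{\otimes d}\rangle$ with symmetric tensors $\Phi_d$. For constants $\rho$ and $\eta$, define
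$$R=\frac\rho{\sqrt h},\qquad\|\Phi\|_R=\sum_{d\ge0}R^d\|\Phi_d\|,\qquad\mathcal E=\Big\{|b^*|\le\frac\eta{\sqrt h}\Big\}.$$
Note that $\|\Phi(b)\|\le\|\Phi\|_R$ whenever $|b|\le R$.

**Lemma 1.** *There are constants $0<\eta\le\rho\le1/(2L)$ and $c_2>0$ with the following property on $\mathcal E$. If $\Phi$ has order at most $s$ and $(s+1)h\le c_2\kappa$, then $\mathcal A\Phi$ has order at most $s+1$ and $\|\mathcal A\Phi\|_R\le\|\Phi\|_R/2$.*

Statistics built from the Lasso do not have low order, so we filter them first. Let $Z$ be binomial with $D\ge1$ trials and success probability $1/2$, let $w(s)=\mathrm P(Z\ge s)$, and define
$$W=\sum_{S\subset\mathcal I_2}w(|S|)\prod_{k\in S}(1-\tau_k)\prod_{k\in\mathcal I_2\setminus S}\tau_k.$$
This is a tapered Hoeffding (1948) expansion under the fitted distribution. The taper keeps it bounded under the true distribution.

**Lemma 2.** *On $\mathcal E$, for every square integrable $f$, the statistic $Wf$ has order at most $D$, and*
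$$\|Wf\|\le Ce^{C\kappa|b^*|^2}\|f\|,\qquad|\mathrm E_2(Wf-f)|\le C(3/4)^De^{C\kappa|b^*|^2}\|f\|.$$

Both lemmas are proved in the appendix.

## 4. Bias evaluation

Let $\bar y_k$ be the mean of $y_k$ fitted by maximum likelihood over $\mathcal B$ from whichever of $\mathcal I_1$ and $\mathcal I_2$ does not contain $k$. Let $\hat\beta_\lambda^{[k]}$ be the Lasso estimator with $y_k$ replaced by $\bar y_k$. From now on, put
$$F_k=X_k(\hat\beta_\lambda-\hat\beta_\lambda^{[k]}),\qquad\Phi(b)=\sum_{k=1}^n\{\tilde\mu_k-a'(X_k\tilde\beta+X_kb)\}^{\mathrm T}F_k.$$
Since $\hat\beta_\lambda^{[k]}$ is independent of $y_k$, equation (1) becomes
$$\Omega_\lambda=\mathrm E\sum_k\varepsilon_k^{\mathrm T}F_k=\mathrm E\sum_k(y_k-\tilde\mu_k)^{\mathrm T}F_k+\mathrm E\Phi(b^*).$$
Guided by (5), we define
$$D=\lfloor c_0\kappa/h\rfloor,\qquad\Gamma^\circ=\sum_{t=0}^D\mathcal A^tW\Phi(0),\qquad\Gamma=\Gamma^\circ\,\mathrm I(|\Gamma^\circ|\le e^D).$$
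The proposed criterion is
$$-2l(\hat\beta_\lambda;y)+2\hat\Omega_\lambda,\qquad\hat\Omega_\lambda=\sum_{k=1}^n(y_k-\tilde\mu_k)^{\mathrm T}F_k+\Gamma.\tag{7}$$

We now bound $\mathrm E\hat\Omega_\lambda-\Omega_\lambda=\mathrm E\{\Gamma-\Phi(b^*)\}$, again taking $V=I$. Because $(X_k^{\mathrm T}X_k)^{\otimes j}\preceq h^{j-1}X_k^{\mathrm T}X_k\otimes I$, any index set $\mathcal I$ and any tensors $u_k$ satisfy
$$\Big|\sum_{k\in\mathcal I}(X_k^{\mathrm T})^{\otimes j}u_k\Big|^2\le h^{j-1}\Big\|\sum_{k\in\mathcal I}X_k^{\mathrm T}X_k\Big\|_{\rm op}\sum_{k\in\mathcal I}|u_k|^2.\tag{8}$$
The coefficients of $\Phi$ are $\Phi_0=0$ and
$$\Phi_j=-\sum_k(X_k^{\mathrm T})^{\otimes j}A_j(X_k\tilde\beta)^{\mathrm T}F_k\qquad(j\ge1).\tag{9}$$
From (3), (8) and $\rho L\le1/2$, we get $\|\Phi\|_R^2\le h^{-1}\sum_k\|F_k\|^2$. We also have $|\Phi(b^*)|\le C\sum_k|F_k|$, and (2) gives $|F_k|\le Ch_k|y_k-\bar y_k|$. Each moment of $y_k-\bar y_k$ is bounded uniformly in $k$, and $\sum_kh_k\le p$. Minkowski's inequality thus yields
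$$\mathrm E\|\Phi\|_R^4\le Cp^2,\qquad\mathrm E\Phi(b^*)^2\le Cp^2.\tag{10}$$

Take $c_0\le c_2/3$. Then $(2D+1)h\le c_2\kappa$, so Lemma 1 can be applied $D+1$ times starting from $W\Phi$. Using (5) for $W\Phi$ together with Lemma 2, we obtain on $\mathcal E$
$$\|\Gamma^\circ\|\le Ce^{C\kappa|b^*|^2}\|\Phi\|_R,\qquad|\mathrm E_2\{\Gamma^\circ-\Phi(b^*)\}|\le C(3/4)^De^{C\kappa|b^*|^2}\|\Phi\|_R.\tag{11}$$

Integrating (6) gives $\mathrm E(e^{c|b^*|^2/2};\mathcal E)\le6^p$. If $c_0$ is small, Jensen's inequality then shows that the fourth power of the exponential factor in (11) has expectation at most $e^{C\kappa p}$ on $\mathcal E$. If $c_0$ and $c_1$ are small, (6) and (C2) also give $\mathrm P(\mathcal E^{\rm c})\le5^pe^{-c\eta^2/h}\le e^{-4D}$. Hence, by the Cauchy-Schwarz inequality,
$$\mathrm E(\Gamma^{\circ2};\mathcal E)\le Ce^{C\kappa p}(\mathrm E\|\Phi\|_R^4)^{1/2},\qquad\mathrm E\Gamma^2\le\mathrm E(\Gamma^{\circ2};\mathcal E)+e^{-2D}.\tag{12}$$
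Since $|\Gamma-\Gamma^\circ|\le e^{-D}\Gamma^{\circ2}$, the bounds (10)–(12) imply
$$\begin{aligned}|\mathrm E\{\Gamma-\Phi(b^*)\}|&\le|\mathrm E\{\Gamma^\circ-\Phi(b^*);\mathcal E\}|+e^{-D}\mathrm E(\Gamma^{\circ2};\mathcal E)+e^{-3D}+Cpe^{-2D}\\&\le Cp\,e^{C\kappa p-D/4}.\end{aligned}$$
Finally, $\kappa p\le c_1\kappa/h\le2c_1D/c_0$. The last exponent is therefore at most $-D/8$ once $c_1$ is small relative to $c_0$. This proves the main theorem.

**Theorem 1.** *Under (C1), (C2) and (C3), for every $\lambda\ge0$ and every $\beta^*\in\mathcal B$,*
$$|\mathrm E\hat\Omega_\lambda-\Omega_\lambda|\le Cp\exp(-c\kappa/h),\qquad\mathrm E\Gamma^2\le Cp\exp(C\kappa p).$$

Suppose that $h\le C_0p/n$, and let the constants also depend on $C_0$. Two choices of $\kappa$ are of interest.

- With $\kappa=c_0$, the bias is at most $Cpe^{-cn/p}$ whenever $p^2\le cn$. For fixed $p$, it is $\mathrm O(e^{-cn})$ and $\Gamma$ has bounded second moment.
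- With $\kappa=c_0/p$ and $p^2\log n=\mathrm o(n)$, the bias is smaller than every power of $1/n$, and $\mathrm E\Gamma^2\le Cp$.

We next compare (7) with the criterion of Ninomiya and Kawano. Let $J_n(\beta)=\sum_iX_i^{\mathrm T}a''(X_i\beta)X_i/n$, and let the superscript $(22)$ denote restriction to the active set $\{j:\hat\beta_{\lambda,j}\ne0\}$. Their estimator of $\Omega_\lambda$ is
$$T_\lambda=\mathrm{tr}\{J_n^{(22)}(\hat\beta_0)J_n^{(22)}(\hat\beta_\lambda)^{-1}\}.$$
The following theorem, proved in the appendix, shows that for fixed $p$ the reduction in bias costs nothing to first order.

**Theorem 2.** *Let $p$, $\mathcal B$, $\mathcal K$ and $\kappa$ be fixed, and assume (C1) and (C3). Suppose that the $X_i$ are bounded and that the smallest eigenvalue of $V/n$ is bounded away from zero. Let $\lambda_n\ge0$ be any sequence for which $\beta_n^{**}=\hat\beta_{\lambda_n}(\mu_1,\dots,\mu_n)$ stays in a compact subset of the interior of $\mathcal B$. Then*
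$$\mathrm E(\hat\Omega_{\lambda_n}-T_{\lambda_n})^2\to0.$$

Together, Theorems 1 and 2 give $\Omega_{\lambda_n}=\mathrm ET_{\lambda_n}+\mathrm o(1)$. The statistic $T_\lambda$ is bounded. So whenever it converges in probability to $\mathrm{tr}\{J^{(22)}(\beta^*)J^{(22)}(\beta^{**})^{-1}\}$, as in equation (12) of Ninomiya and Kawano, this trace is the limit of the actual bias $\Omega_\lambda$. Theorems 1 and 2 also cover values of $\lambda$ at which the support of $\beta^{**}$ changes. The strict inequalities in their equation (2) exclude these values.

## 5. Lower bound

Consider logistic regression with $p$ groups of $m$ observations, where $m$ is odd. Thus $n=mp$, $X_i$ is the $j$-th unit row vector in group $j$, and $h=1/m=p/n$. Take $\mathcal B=[-1,1]^p$. We use the method of two priors with matching moments (Lepski, Nemirovski and Spokoiny 1999).

Put $u=p\lambda$. Let $\phi(x)$ be $\log\{x/(1-x)\}$ clipped to $[0,1]$, with $\phi(x)=0$ for $x\le1/2$. If group $j$ has $t$ successes, then $\hat\beta_{\lambda,j}=\varphi_u(t)$, where $\varphi_u(t)=\phi(t/m-u)$ for $t>m/2$ and $\varphi_u(m-t)=-\varphi_u(t)$. In terms of the success probabilities $\pi_j$,
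$$\Omega_\lambda=\sum_{j=1}^p\omega(\pi_j),\qquad\omega(\pi)=\sum_{t=0}^m(t-m\pi)\varphi_u(t)\binom mt\pi^t(1-\pi)^{m-t}.$$
The coefficient of $\pi^{m+1}$ in $\omega$ is $-m\ell(u)$, where, since $m$ is odd,
$$\ell(u)=2\sum_{t>m/2}(-1)^{m-t}\binom mt\phi(t/m-u).$$
In contrast, the expectation of any statistic $G$ has degree at most $m$ in each $\pi_j$.

Each $\pi_j$ ranges over an interval of length $\delta=\tanh(1/2)$. Place $m+2$ equally spaced points on it, including the endpoints, and give the $i$-th point mass $2^{-m}\binom{m+1}i$ for $0\le i\le m+1$. The even points and the odd points then carry two probability measures whose moments agree up to order $m$. The integrals of $\omega$ under these measures differ by $2^{-m}(m+1)!\{\delta/(m+1)\}^{m+1}m|\ell(u)|$. Integrating $\mathrm EG-\Omega_\lambda$ against the two $p$-fold product measures gives
$$\sup_{\beta^*\in\mathcal B}|\mathrm EG-\Omega_\lambda|\ge p\,m|\ell(u)|\,\{\delta/(2e)\}^{m+1}.\tag{13}$$

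It remains to rule out cancellation in $\ell$. Given $u_0\in[0,1/2]$, choose $t_1\in(m/2,m]$ such that $u_1=t_1/m-1/2$ is within $1/(2m)$ of $u_0$. Let $\epsilon=\epsilon_0/m$ with $\epsilon_0<1/2$. For large $m$, the second central difference of $u\mapsto\phi(t/m-u)$ at $u_1$, with step $\epsilon$, behaves as follows.

- It is zero for $t<t_1$.
- It equals $\phi(1/2+\epsilon)\ge4\epsilon$ for $t=t_1$.
- It is $\mathrm O(\epsilon^2)$ for $t>t_1$, except for at most one value $t_2$ at the upper clipping point, where it is $\mathrm O(\epsilon)$.

The exceptional value satisfies $t_2-t_1\ge m/5$. The binomial coefficients decrease beyond $m/2$, and successive ratios are at most $2/3$ beyond $3m/5$. Hence $\binom m{t_2}/\binom m{t_1}\le(2/3)^{m/10-1}$. For small $\epsilon_0$ and large $m$, the second difference of $\ell$ therefore has modulus at least
$$2\binom m{t_1}\epsilon\{4-C\epsilon_0-C(2/3)^{m/10}\}\ge4\epsilon.$$
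So $m|\ell(u)|\ge\epsilon_0$ at one of the points $u_1$ and $u_1\pm\epsilon$. Substituting in (13), we obtain the following result.

**Theorem 3.** *There are absolute constants $m_0$ and $C$ such that the following holds in this model. For every odd $m\ge m_0$, every $p\ge1$ and every $u_0\in[0,1/2]$, there is a $\lambda>0$ with $|p\lambda-u_0|\le1/m$ for which*
$$\inf_G\sup_{\beta^*\in\mathcal B}|\mathrm EG-\Omega_\lambda|\ge p\exp(-Cn/p).$$
*The infimum is over all statistics, with no restriction on their variance.*

Thus the exponent in Theorem 1 with $\kappa=c_0$ has the optimal order throughout the range $p^2\le cn$. If $m_0\le n/p\le c\log p$ and $p\to\infty$, no criterion in this model is even asymptotically unbiased uniformly in $\lambda$ and $\beta^*$.

The same model shows that $T_\lambda$ is far from the optimum. Take $p=1$ and $\beta^*\in(0,1)$, and let $t$ be the most probable number of successes. At $\lambda=t/n-1/2$, the function $\lambda\mapsto\mathrm ET_\lambda$ jumps by at least $c/\sqrt n$, whereas $\Omega_\lambda$ is continuous. Hence $\sup_\lambda|\mathrm ET_\lambda-\Omega_\lambda|\ge c/\sqrt n$.

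## 6. Exact corrections

In this section only (C1) is assumed, so $p$ may exceed $n$. Let $f_k(x)$ be the value of $X_k\hat\beta_\lambda$ when $y_k$ is replaced by $x$. It is bounded, and it is Lipschitz by (2).

### 6.1. Infinitely divisible families

Suppose that $P_{\theta_0}$ is infinitely divisible for some $\theta_0\in\Theta^{\rm int}$, with Gaussian covariance $\Sigma$ and Lévy measure $\Pi$. Exponential tilting shows that each $P_\theta$, $\theta\in\Theta^{\rm int}$, is infinitely divisible with the same $\Sigma$ and with Lévy measure $\Pi_\theta(\mathrm dz)=e^{(\theta-\theta_0)^{\mathrm T}z}\Pi(\mathrm dz)$. Moreover, $\int|z|^2\Pi_\theta(\mathrm dz)<\infty$ (see Sato 1999). For $x\sim P_\theta$ and bounded Lipschitz $f$,
$$\mathrm E[\{x-a'(\theta)\}^{\mathrm T}f(x)]=\mathrm E\,\mathrm{tr}\{\Sigma f'(x)\}+\int\mathrm E[z^{\mathrm T}\{f(x+z)-f(x)\}]\,\Pi_\theta(\mathrm dz).\tag{14}$$
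The trace involves only derivatives along the range of $\Sigma$, which exist almost surely.

Identities of this kind are known (Houdré, Pérez-Abreu and Surgailis 1998), and Averkamp and Houdré (2006) used them for squared error in location families. To verify (14), split $x$ into independent Gaussian and jump parts, and treat each conditionally on the other. The Gaussian part is the lemma of Stein (1981). For the jump part, differentiating the Lévy-Khintchine formula gives the identity for complex exponentials. Fourier inversion extends it to smooth compactly supported functions, and dominated convergence to bounded Lipschitz functions.

The right-hand side of (14) still contains $\theta$, which we now remove. Let $\Pi^\epsilon$ be the restriction of $\Pi$ to $\{|z|>\epsilon\}$. The law $P_{\theta_0}$ has a convolution factor proportional to $\sum_j(\Pi^\epsilon)^{*j}/j!$, and so $P_{\theta_0}*\Pi^\epsilon\ll P_{\theta_0}$ for every $\epsilon>0$. Consider the image of the finite measure $P_{\theta_0}(\mathrm dx)|z|^2\Pi(\mathrm dz)$ under $(x,z)\mapsto(x+z,z)$. Its first marginal is therefore absolutely continuous with respect to $P_{\theta_0}$. Disintegrating and dividing by $|z|^2$, we get a kernel $K$ such that, for $\theta=\theta_0$ and all $g\ge0$,
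$$\iint g(x+z,z)\,P_\theta(\mathrm dx)\,\Pi_\theta(\mathrm dz)=\iint g(x,z)\,K(x,\mathrm dz)\,P_\theta(\mathrm dx).\tag{15}$$
Multiplying $g(x,z)$ by $(\mathrm dP_\theta/\mathrm dP_{\theta_0})(x)$ shows that (15) holds for every $\theta$ with the same $K$. We apply (14) and (15) to each term of (1), conditionally on the other responses.

**Theorem 4.** *If the family is infinitely divisible, then for every $n$, $p$, $\lambda$ and design satisfying (C1),*
$$\sum_{k=1}^n\Big[\mathrm{tr}\{\Sigma f_k'(y_k)\}+\int z^{\mathrm T}\{f_k(y_k)-f_k(y_k-z)\}\,K(y_k,\mathrm dz)\Big]$$
*is an exactly unbiased estimator of $\Omega_\lambda$.*

The Gaussian and Poisson cases are the known corrections mentioned in Section 1. For the gamma family with shape $\alpha$, the kernel is $\alpha z^{-1}(1-z/x)^{\alpha-1}\mathrm dz$ on $(0,x)$. For the negative binomial family with $\nu(x)=\binom{x+\alpha-1}x$, it has mass $\alpha z^{-1}\nu(x-z)/\nu(x)$ at $z=1,\dots,x$.

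### 6.2. Count responses

Let $r=1$, and let the support of $\nu$ be $\{0,1,2,\dots\}$ or $\{0,\dots,m\}$ with $m\ge1$. Put $\mathcal G(z)=\sum_x\nu(x)z^x$, so that $a'(\theta)=z\mathcal G'(z)/\mathcal G(z)$ at $z=e^\theta$.

Suppose first that $\mathcal G$ has no zero in its open disc of convergence. Then the support is infinite, and $z\mathcal G'(z)/\mathcal G(z)=\sum_{j\ge1}\gamma_jz^j$ in that disc. Multiplication of absolutely convergent series gives, for bounded $f$ and $x\sim P_\theta$,
$$a'(\theta)\,\mathrm Ef(x)=\mathrm E\sum_{j=1}^x\gamma_j\frac{\nu(x-j)}{\nu(x)}f(x-j).$$
Applied to each $f_k$, this yields an unbiased estimator of (1).

Suppose instead that $\mathcal G(z_0)=0$ at a point of the disc, necessarily with $z_0\ne0$. Take any $n$, $p=1$ and $X_i=1$. Choose an interval $\mathcal B=[\theta_1,\theta_2]\subset\Theta^{\rm int}\setminus\{0\}$ with $e^{\theta_1}>|z_0|$ and $0<a'(\theta_2)-a'(\theta_1)<1/n$. The estimator depends only on $t=\sum_iy_i$, and $a'\{\hat\beta_\lambda(t)\}$ is the point of $a'(\mathcal B)$ nearest to $t/n-\lambda\,\mathrm{sgn}(\theta_1)$.

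On a suitable interval of positive $\lambda$, the value $\hat\beta_\lambda(t)$ varies for exactly one attainable $t$. One can take $t=0$ if $\theta_1<0$, and any attainable $t>na'(\theta_2)$ otherwise. Hence $q_\lambda(z)=\sum_t\nu^{*n}(t)\hat\beta_\lambda(t)z^t$ is nonzero at $z_0$ for some $\lambda$. If $G$ were unbiased for this $\Omega_\lambda$ on $\mathcal B$, then for $e^{\theta_1}\le z\le e^{\theta_2}$ we would have
$$\sum_y\{t\hat\beta_\lambda(t)-G(y)\}\,z^t\prod_i\nu(y_i)=nz\frac{\mathcal G'(z)}{\mathcal G(z)}q_\lambda(z).$$
The left-hand side is holomorphic for $|z|<e^{\theta_2}$, while the right-hand side has a pole at $z_0$. This is a contradiction.

**Theorem 5.** *For these count families, $\Omega_\lambda$ has an exactly unbiased estimator for every $\lambda$ and every design and parameter set satisfying (C1) if and only if $\mathcal G$ has no zero in its open disc of convergence.*

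## 7. Extensions

### 7.1. Other convex penalties

The proofs of Theorems 1 and 4 use the penalty only through (2). Both theorems therefore hold unchanged for every finite convex penalty, including the group Lasso, the generalized Lasso, and penalties that leave some coefficients free.

### 7.2. Arbitrary estimators

Let $\hat\beta$ be any measurable estimator with values in $\mathcal B$. It may come from a nonconvex penalty, or from the Lasso with $\lambda$ chosen from the data. Use (7) with $F_k=X_k\hat\beta$. Then $|F_k|\le C$, and $h\ge1/(nr)$, so (10) holds with $p$ replaced by $n^2$. The rest of the derivation is unchanged. Under (C1)–(C3), the remaining bias is at most $Cn^2\exp(-c\kappa/h)$.

## 8. Discussion

Under (C1) and (C2), the bias that Ninomiya and Kawano evaluated to first order can be removed up to a term exponentially small in the reciprocal of the largest leverage. Whether that last term can also be removed depends on the family. It can for Gaussian, Poisson, gamma and negative binomial responses, and it cannot for binary responses.

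Several limitations remain. Theorem 1 assumes a correctly specified model and a compact parameter set. When $p$ grows, the choice of $\kappa$ that attains the optimal exponent comes with a variance bound that is exponential in $p$. For logistic regression with general designs, we do not know whether an asymptotically unbiased criterion exists when $p$ lies between $\sqrt n$ and $n/\log n$. Finally, direct evaluation of $\Gamma$ has a cost that grows at least exponentially in $D$. Thus (7) establishes what is attainable, and we make no claim about its numerical performance. The correction in Theorem 4 is much simpler, since it needs only refits in which a single response is changed.

## Appendix

Except in the proof of Theorem 2, we take $V=I$.

### Proof of (6)

The likelihood on $\mathcal I_1$ is maximized at $\beta^*$ when $y$ is replaced by its mean. Also, $\sum_{k\in\mathcal I_1}X_k^{\mathrm T}X_k\succeq I/2$. Hence (2), applied on $\mathcal I_1$, gives $|b^*|\le C|\xi|$ with $\xi=\sum_{k\in\mathcal I_1}X_k^{\mathrm T}\varepsilon_k$. For a unit vector $v$ and $0\le t\le1/(L\sqrt h)$,
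$$\log\mathrm Ee^{tv^{\mathrm T}\xi}=\sum_{k\in\mathcal I_1}\{a(X_k\beta^*+tX_kv)-a(X_k\beta^*)-t\mu_k^{\mathrm T}X_kv\}\le Ct^2.$$
Apply Markov's inequality with $t$ a small multiple of $x$, and take a union bound over a $1/2$-net of the unit sphere with at most $5^p$ points. ∎

### Proof of Lemma 1

All sums over $k$ run through $\mathcal I_2$. Let $\chi_k^2$ be the $\chi^2$-divergence of $P_{X_k\tilde\beta}$ from $P_{X_k\beta^*}$, so that
$$1+\chi_k^2=\exp\{a(X_k\tilde\beta-X_kb^*)-2a(X_k\tilde\beta)+a(X_k\tilde\beta+X_kb^*)\}.$$
On $\mathcal E$ we have $|X_kb^*|\le\eta$. For small $\eta$, it follows that
$$\chi_k^2\le C|X_kb^*|^2\le1,\qquad\chi^2\equiv\sum_k\chi_k^2\le C\kappa|b^*|^2.\tag{16}$$

Let $\tau_k^*$ integrate out $y_k$ under its true distribution. By the Cauchy-Schwarz inequality, $\tau_k-\tau_k^*$ has operator norm at most $\chi_k$. The $\tau_k^*$ are commuting orthogonal projections. They give the orthogonal decomposition $f=\sum_Sf_S$, where $f_S=\prod_{k\in S}(1-\tau_k^*)\prod_{k\notin S}\tau_k^*f$. A statistic has order at most $s$ exactly when $f_S=0$ for $|S|>s$. Since $1-\tau_k=(1-\tau_k)(1-\tau_k^*)$, such a statistic satisfies
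$$\sum_k\|(1-\tau_k)f\|^2\le9\sum_k\|(1-\tau_k^*)f\|^2\le9s\|f\|^2.\tag{17}$$

The assertion about the order is clear from (4). For the norm, it suffices to treat $\Phi$ homogeneous of degree $d\ge1$ in $b$, because $\mathcal A$ annihilates terms of degree zero. We identify a homogeneous polynomial with its coefficient tensor, and we use the fact that symmetrization does not increase the norm. The tensor of $\Psi$ is $\Phi_d$ with one index left free. Write $\psi=\|\Phi_d\|$ and $G_k=X_kM^{-1}\tau_k\Psi$. We have $\|M^{-1}\|_{\rm op}\le C/\kappa$, and we may assume that $(s+1)h\le\kappa$. From (17) and (C3),
$$\sum_k\|X_kM^{-1}(1-\tau_k)\Psi\|^2\le\frac{Csh}{\kappa^2}\psi^2,\qquad\sum_k\|G_k\|^2\le\frac C\kappa\psi^2.\tag{18}$$
By (3) and the definition of $M$,
$$\begin{aligned}\mathcal A\Phi={}&\sum_k\varepsilon_k^{\mathrm T}G_k+\sum_k(\mu_k-\tilde\mu_k)^{\mathrm T}G_k\\&+\sum_k(X_kb)^{\mathrm T}a''(X_k\tilde\beta)X_kM^{-1}(1-\tau_k)\Psi\\&-\sum_{j\ge2}\sum_k\{A_j(X_k\tilde\beta)(X_kb)^{\otimes j}\}^{\mathrm T}G_k.\end{aligned}$$
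We bound the four terms using (18).

1. The first term has degree $d-1$. Its component on $S$ is $\sum_{k\in S}\varepsilon_k^{\mathrm T}(G_k)_{S\setminus\{k\}}$, which vanishes for $|S|>s+1$. Its squared norm is thus at most $C(s+1)\sum_k\|G_k\|^2\le C(s+1)\psi^2/\kappa$.
2. The second term has degree $d-1$. Since $\sum_k|\mu_k-\tilde\mu_k|^2\le C\kappa|b^*|^2$, its norm is at most $C|b^*|\psi$.
3. The third term has degree $d$. By (8) with $j=1$, its norm is at most $C(sh/\kappa)^{1/2}\psi$.
4. The $j$-th part of the fourth term has degree $d-1+j$. By (3) and (8), its norm is at most $CL^jh^{(j-1)/2}\psi$.

Multiply each bound by the corresponding power of $R=\rho/\sqrt h$ and sum. Using $\rho L\le1/2$, we get
$$\|\mathcal A\Phi\|_R\le C\Big[\frac1\rho\Big\{\frac{(s+1)h}\kappa\Big\}^{1/2}+\frac\eta\rho+\rho\Big]R^d\psi.$$
Choosing first $\rho$, and then $\eta$ and $c_2$, makes the factor in front of $R^d\psi$ at most $1/2$. ∎

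### Proof of Lemma 2

Since $w(s)=0$ for $s>D$, the order of $Wf$ is at most $D$. Put $U_k=\tau_k-\tau_k^*$, $U=\sum_kU_k$ and $N=\sum_k(1-\tau_k^*)$. We have
$$U_k^2=0,\qquad\tau_k^*U_k=U_k,\qquad U_k\tau_k^*=0,$$
and operators with different indices commute. Consequently $\tau_k=e^{-U}\tau_k^*e^U$ and $W=e^{-U}w(N)e^U$.

Let $H_s$ be the eigenspace of $N$ with eigenvalue $s$. For $f\in H_s$, we have $Uf\in H_{s-1}$ and $(Uf)_S=\sum_{k\notin S}U_kf_{S\cup\{k\}}$. The Cauchy-Schwarz inequality gives $\|Uf\|\le\chi\sqrt s\,\|f\|$. Expanding the two exponentials yields
$$W=\sum_{j\ge0}\frac{U^jw_j(N)}{j!},\qquad w_j(s)=\sum_{i=0}^j(-1)^{j-i}\binom jiw(s-i).\tag{19}$$

Let $j\ge1$. Then $w_j(s)=0$ for $s>D+j$, and $|w_j(s)|\le2^j$. Moreover, $w_j$ is a $(j-1)$-th difference of $w_1(s)=\mathrm P(Z=s-1)$. Fourier inversion therefore gives
$$|w_j(s)|\le\frac1{2\pi}\int_{-\pi}^\pi|t|^{j-1}e^{-Dt^2/8}\,\mathrm dt\le(Cj/D)^{j/2}.$$
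Using this bound for $j\le D$ and the bound $2^j$ for $j>D$, we obtain $s^{j/2}|w_j(s)|\le(Cj)^{j/2}$ for all $s\ge0$. The operator $U^jw_j(N)$ maps different spaces $H_s$ into mutually orthogonal spaces, so its norm is at most $(C\chi)^jj^{j/2}$. Since $\sum_jx^j/\sqrt{j!}\le\sqrt2e^{x^2}$, it follows from (19) that $\|Wf\|\le\sqrt2e^{C\chi^2}\|f\|$.

For the mean, let $f_j$ be the component of $f$ in $H_j$. From (19) and $w(0)=1$,
$$\mathrm E_2(Wf-f)=\sum_{j\ge1}\frac{w_j(j)}{j!}U^jf_j.$$
Here $|U^jf_j|\le\chi^j\sqrt{j!}\,\|f\|$, and
$$|w_j(j)|\le2^j\mathrm P(Z<j)\le4^j\mathrm E2^{-Z}=4^j(3/4)^D.$$
The sum is thus at most $\sqrt2(3/4)^De^{16\chi^2}\|f\|$ in modulus. Both bounds of the lemma now follow from (16). ∎

### Proof of Theorem 2

Here constants may depend on all the fixed quantities in the theorem. We have $h=\mathrm O(1/n)$, so (C2) holds for large $n$ and $D\to\infty$. The estimator is a function $\hat\beta(z)$ of $z=\sum_iX_i^{\mathrm T}y_i$, with Lipschitz constant $C/n$ by (2). Let $\mathcal U$ be the closed ball of radius $n^{1/4}$ centered at the observed $z$. Uniformly for $z'\in\mathcal U$, we have $\hat\beta(z')-\beta_n^{**}=\mathrm O_{\rm P}(n^{-1/2})$. With probability tending to one, the constraint $\beta\in\mathcal B$ is therefore inactive on $\mathcal U$.

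We first show that the signs of $\hat\beta$ are constant on $\mathcal U$ with probability tending to one. If they are not, there are an index $j$ and a point $z'\in\mathcal U$ such that $\hat\beta_j(z')=0$ and $z'$ is a limit of points where $\hat\beta_j\ne0$. Let $S$ consist of $j$ and the support of $\hat\beta(z')$. The optimality conditions and continuity give
$$\Big[z'-\sum_iX_i^{\mathrm T}a'\{X_i\hat\beta(z')\}\Big]_S=n\lambda_n\sigma\qquad\text{for some }\sigma\in\{-1,1\}^S.$$
Linearize the sum at $\beta_n^{**}$, with remainder $\mathrm O_{\rm P}(1)$. Then multiply by $e_j^{\mathrm T}J_{SS}^{-1}$, where $J=J_n(\beta_n^{**})$ and $e_j$ is the $j$-th unit vector. The term containing $\hat\beta(z')$ becomes $n\hat\beta_j(z')=0$. Hence $e_j^{\mathrm T}J_{SS}^{-1}z_S$ is within $\mathrm O_{\rm P}(n^{1/4})$ of a nonrandom number determined by $(n,S,j,\sigma)$. But it is a sum of independent variables with bounded third moments and total variance of order $n$. By the Berry-Esseen theorem, it lies within $n^{1/3}$ of any given number with probability $\mathrm O(n^{-1/6})$. There are finitely many triples $(S,j,\sigma)$, so the claim follows.

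Let $\hat H$ be $J_n^{(22)}(\hat\beta_{\lambda_n})^{-1}$, padded with zeros to a $p\times p$ matrix. It is bounded. When the signs are constant, subtracting the optimality conditions at $z$ and $z'$ gives
$$\hat\beta(z)-\hat\beta(z')=n^{-1}\{\hat H+\mathrm o(1)\}(z-z')$$
uniformly on $\mathcal U$. Now $\max_k|y_k-\bar y_k|=\mathrm O_{\rm P}(\log n)$, and all the maximum likelihood estimators involved are consistent by (2). Consequently,
$$F_k=n^{-1}X_k\hat HX_k^{\mathrm T}\varepsilon_k+r_k,\qquad\sum_k(1+|\varepsilon_k|)|r_k|=\mathrm o_{\rm P}(1).\tag{20}$$
The law of large numbers then yields
$$\sum_k(y_k-\tilde\mu_k)^{\mathrm T}F_k=\mathrm{tr}\{\hat HJ_n(\beta^*)\}+\mathrm o_{\rm P}(1)=T_{\lambda_n}+\mathrm o_{\rm P}(1).$$
Since $|F_k|\le C(1+|\varepsilon_k|)/n$, the left-hand side has bounded fourth moment. As $T_{\lambda_n}$ is bounded, the difference tends to zero in mean square.

It remains to show that $\mathrm E\Gamma^2\to0$. By (12), it is enough that $\mathrm E\|\Phi\|_R^4\to0$. Let $\bar X_k=X_kV^{-1/2}/\sqrt h$, which has operator norm at most one. In the normalized coordinates, (9) reads
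$$R^j\Phi_j=-\rho^j\sum_k(\bar X_k^{\mathrm T})^{\otimes j}A_j(X_k\tilde\beta)^{\mathrm T}F_k.$$
Its norm is at most $2^{-j}\sum_k|F_k|$, and $\sum_k|F_k|$ has bounded eighth moment.

Fix $j$. Replacing $\tilde\beta$ by $\beta^*$, and $F_k$ by its leading term in (20), changes this tensor by $\mathrm o_{\rm P}(1)$. Each entry of the resulting tensor is a finite sum of products of an entry of $\hat H$ and an average $n^{-1}\sum_kv_{nk}^{\mathrm T}\varepsilon_k$ with bounded nonrandom $v_{nk}$. Hence $R^j\Phi_j\to0$ in probability, and therefore in $L^4$. By the Minkowski and Jensen inequalities and dominated convergence in $j$,
$$(\mathrm E\|\Phi\|_R^4)^{1/4}\le\sum_{j\ge1}(\mathrm E|R^j\Phi_j|^4)^{1/4}\to0.\qquad∎$$
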